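# Sharp criteria for the fixed-time stability of a forward-backward dynamical system without strong monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Hai, An and Vuong proved that a rescaled forward-backward flow solves $0\in A(x)+B(x)$ in fixed time when the forward-backward operator is a contraction of a finite-dimensional space. We study the same flow, with exponents $\kappa_1<1<\kappa_2$, when the forward-backward residual is only cocoercive. Solutions may then be non-unique, and $A+B$ need not be monotone. In any Hilbert space, an error bound with Hölder exponents $\theta_1\le1\le\theta_2$ gives fixed-time stability if $\kappa_1<2\theta_1-1$ and $\kappa_2>\max\{\theta_2,\,3-2/\theta_2\}$. Both thresholds are exact, already in the plane. For semialgebraic operators we give a condition on $A+B$ that is necessary and sufficient for each individual problem. In the strongly monotone case we find the exact range of parameters and the least upper bound of the settling time.

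## 1 Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space, of any dimension unless stated otherwise. Given $A:H\to2^H$ and $B:H\to H$, we consider the inclusion
$$0\in A(x)+B(x). \tag{1}$$
Its solution set is denoted by $S$, and $d(x)=\operatorname{dist}(x,S)$. Taking for $A$ a subdifferential or a normal cone gives constrained optimization problems (COPs), mixed variational inequalities (MVIs) and variational inequalities (VIs).

For $\lambda>0$ put $J_{\lambda A}=(\mathrm{Id}+\lambda A)^{-1}$ and $R=\mathrm{Id}-J_{\lambda A}\circ(\mathrm{Id}-\lambda B)$. The zeros of $R$ are the solutions of (1). The flow $y'=-Ry$ approaches them only asymptotically. To obtain finite-time convergence [6], or fixed-time convergence in the sense of Polyakov [17], one changes its speed:
$$\dot x=-\phi(\|Rx\|)\frac{Rx}{\|Rx\|},\qquad \phi(r)=c_1r^{\kappa_1}+c_2r^{\kappa_2}. \tag{2}$$
Here $c_1,c_2>0$ and $0<\kappa_1<1<\kappa_2$, and the right-hand side is $0$ on $S$.

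Garg et al. [13] introduced (2) for strongly monotone MVIs. Tran, Hai, An and Vuong [1] extended it to (1), in finite dimension, under the following assumption.

**(A)** $A$ is maximal $\mu_A$-monotone, $B$ is $\mu_B$-monotone and $L$-Lipschitz, $1+\lambda\mu_A>0$, and $2(\mu_A+\mu_B)+\lambda\mu_A^2-\lambda L^2>0$.

Their main theorem gives fixed-time stability for $\kappa_2>1$ and $\kappa_1$ close enough to $1$. They leave infinite-dimensional spaces and weaker assumptions for future work.

The restriction on $\kappa_1$ was removed by Tran [20], still under (A), and Khan [14] allowed time-dependent gains. Ozaslan and Jovanović [16] obtained fixed-time stability by rescaling exponentially stable systems, and Garg [12] did so under uniform definiteness conditions on the Jacobian. Arefizadeh, Garg and Nedić [3] treated solution sets of non-monotone VIs with other dynamics, using linear error bounds or quasi-strong monotonicity.

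Less is known when the unscaled flow does not converge exponentially. Romero and Benosman [18] proved finite-time convergence of rescaled gradient flows under Łojasiewicz-type inequalities, which requires a potential. Csetnek, Eberhard and Tam [9] obtained polynomial rates for unscaled fixed-point flows under Hölder regularity. We know of no work that determines the admissible exponents in (2) in this regime.

We replace (A) by a weaker assumption.

**(C)** $S\neq\emptyset$, the maps $B$ and $J_{\lambda A}$ are single-valued and Lipschitz on $H$, and $R$ is $\beta$-cocoercive for some $\beta>0$.

We measure the conditioning of (1) by
$$\omega(r)=\sup\{d(x):\ v\in (A+B)(x),\ \|v\|\le r\}\in[0,\infty].$$
For $0<\theta_1\le1\le\theta_2$ we consider the following error bound.

**(E)** There is $C>0$ such that $\omega(r)\le C(r^{\theta_1}+r^{\theta_2})$ for all $r>0$.

Assumption (A) implies (C), and (E) with $\theta_1=\theta_2=1$. Under (C), some bound of the form (E) is necessary for fixed-time stability (Lemma 3.3).

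The paper makes three contributions.

1. Under (C) and (E), the set $S$ is fixed-time stable if $\kappa_1<2\theta_1-1$ and $\kappa_2>\max\{\theta_2,3-2/\theta_2\}$. Every other pair of exponents fails for some monotone problem in the plane (Theorem 3.5).

2. Under (C), for semialgebraic problems in $\mathbb R^n$ with a unique solution, fixed-time stability holds *if and only if* $\omega(r)=o(r^{\kappa_1})$ as $r\downarrow0$ and $\omega(r)=o(r^{\kappa_2})$ as $r\to\infty$ (Theorem 4.4).

3. The last inequality in (A) can be relaxed to $\lambda(L^2-\mu_B^2)<4(\mu_A+\mu_B)(1+\lambda\mu_A)$ and no further. On this range we compute the worst-case settling time exactly (Theorem 3.6).

Section 2 collects background material. Section 3 treats Hilbert spaces, and Section 4 treats semialgebraic and related problems. Section 5 gives applications and examples, and Section 6 concludes.

## 2 Preliminaries

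The letters $c,C$ denote positive constants that may change from line to line. We write $a\asymp b$ when $ca\le b\le Ca$.

### 2.1 Monotone operators

An operator $A$ is *$\mu$-monotone*, with $\mu\in\mathbb R$, if $\langle x-x',u-u'\rangle\ge\mu\|x-x'\|^2$ whenever $u\in Ax$ and $u'\in Ax'$. It is *maximal* if it has no proper $\mu$-monotone extension. A map $F$ is *$b$-cocoercive*, with $b>0$, if $\langle x-x',Fx-Fx'\rangle\ge b\|Fx-Fx'\|^2$.

**Lemma 2.1** ([10]). *If $A$ is maximal $\mu$-monotone and $1+\lambda\mu>0$, then $J_{\lambda A}$ is single-valued, defined on $H$, and $(1+\lambda\mu)$-cocoercive.*

A continuous monotone map on $H$ is maximal, and its zero set is closed and convex. A strongly monotone Lipschitz map on $H$ is cocoercive and has exactly one zero. If $S$ is nonempty, closed and convex, then $\nabla(d^2/2)=\mathrm{Id}-P_S$, where $P_S$ is the metric projection. See [5] for these facts.

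### 2.2 Definable sets and functions

"Definable" refers to a fixed polynomially bounded o-minimal structure on the real field. Semialgebraic sets and globally subanalytic sets are the main examples, and the reader may substitute "semialgebraic" throughout. We use the following facts [11].

* **(D1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.

* **(D2)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded. Given $k$ and a definable family of functions of one variable, the domain of each member splits into a bounded number of points and open intervals on which that member is $C^k$, monotone and of constant sign.

* **(D3)** As $\tau\to\infty$, a definable function $g$ is either eventually zero or satisfies $g(\tau)\sim a\tau^p$ with $a\ne0$ and $p\in\mathbb R$. In the second case $\tau g'(\tau)/g(\tau)\to p$. The same holds as $\tau\downarrow0$.

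### 2.3 Equilibrium points and stability

The equilibria of (2) are the points of $S$. Under (C), each of them is Lyapunov stable and forward solutions are unique (Lemma 3.3). The *settling time* $T(x)\in[0,\infty]$ is the first time at which the solution starting from $x$ lies in $S$.

The set $S$ is *globally finite-time stable* if $T$ is finite on $H$, and *fixed-time stable* if $\sup_HT<\infty$. For $S=\{x^*\}$ these are the notions used in [1].

## 3 Forward-backward dynamics and fixed-time stability in Hilbert spaces

### 3.1 The residual operator

We first list cases in which (C) holds. Calculations of this kind are known: see [21] for VIs and [4] for generalized monotone operators.

If $B$ is $\mu_B$-monotone and $L$-Lipschitz, then $\mu_B\le L$. We may also replace $\mu_B$ by $\max\{\mu_B,-L\}$, which preserves (A). We therefore assume $|\mu_B|\le L$. When $\alpha:=1+\lambda\mu_A>0$, put
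$$w=1-\lambda\Big(\mu_B+i\sqrt{L^2-\mu_B^2}\Big)\in\mathbb C,\qquad m=1-\frac{\operatorname{Re}w+|w|}{2\alpha}.$$
Then $m>0$ is equivalent to $(\operatorname{Im}w)^2<4\alpha(\alpha-\operatorname{Re}w)$, that is, to
$$\lambda(L^2-\mu_B^2)<4(\mu_A+\mu_B)(1+\lambda\mu_A). \tag{3}$$
The last inequality in (A) says that $|w|<\alpha$, so it implies (3). In turn, (3) forces $\mu_A+\mu_B>0$. Hence $A+B$ is strongly monotone and $\omega(r)\le r/(\mu_A+\mu_B)$.

**Proposition 3.1.** *Assumption (C) holds in each of the following cases.*

*(a) $A$ is maximal $\mu_A$-monotone, $B$ is $\mu_B$-monotone and $L$-Lipschitz, $\alpha>0$, and (3) holds. In this case $R$ is $m$-monotone.*

*(b) $S\ne\emptyset$, $A^{-1}$ is maximal $\eta$-monotone for some $\eta\in\mathbb R$, $B$ is $b$-cocoercive, and $\lambda^2<4b(\lambda+\eta)$.*

*(c) $S\ne\emptyset$, $A$ is maximal $\mu_A$-monotone, $B+\mu_A\mathrm{Id}$ is $b$-cocoercive, and $\lambda<4b(1+\lambda\mu_A)$.*

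*Proof.* Fix $x,x'\in H$ and put $\xi=x-x'$ and $e=Bx-Bx'$.

(a) Let $\zeta=\xi-\lambda e$ and $\xi'=\xi-(Rx-Rx')$. Lemma 2.1 gives $\|\xi'-\zeta/(2\alpha)\|\le\|\zeta\|/(2\alpha)$. Also $\langle\zeta,\xi\rangle\le(\operatorname{Re}w)\|\xi\|^2$ and $\|\zeta\|\le|w|\,\|\xi\|$. Hence $\langle\xi',\xi\rangle\le(1-m)\|\xi\|^2$. So the Lipschitz map $R$ is $m$-monotone with $m>0$.

(b) We have $\lambda+\eta>0$ and $J_{\lambda A}x=x-\lambda J_{\lambda^{-1}A^{-1}}(x/\lambda)$. By Lemma 2.1, $J_{\lambda A}$ is single-valued and Lipschitz on $H$. Note that
$$\lambda^{-1}Rx-Bx\in A(x-Rx). \tag{4}$$
Put $a=\lambda^{-1}(Rx-Rx')-e$. Then $\langle a,\xi-\lambda(a+e)\rangle\ge\eta\|a\|^2$ and $\langle e,\xi\rangle\ge b\|e\|^2$. Adding these gives
$$\langle a+e,\xi\rangle\ge(\lambda+\eta)\|a\|^2+\lambda\langle a,e\rangle+b\|e\|^2\ge c\|a+e\|^2,$$
because the quadratic form is positive definite.

(c) Replacing $(A,B,\lambda)$ by $(A-\mu_A\mathrm{Id},\,B+\mu_A\mathrm{Id},\,\lambda/\alpha)$ leaves $R$ unchanged. Apply Lemma 2.1 and (b) with $\eta=0$. ∎

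Define $\omega_R(r)=\sup\{d(x):\|Rx\|\le r\}$.

**Lemma 3.2.** *Under (C) there is $K>0$ such that $\omega(r)\le\omega_R(Kr)$ and $\omega_R(r)\le r+\omega(Kr)$ for all $r>0$.*

*Proof.* If $v\in(A+B)x$, then $x=J_{\lambda A}(x-\lambda Bx+\lambda v)$, so $\|Rx\|\le K\|v\|$. Conversely, let $p=x-Rx$. By (4), $(A+B)p$ contains $\lambda^{-1}Rx-Bx+Bp$, whose norm is at most $K\|Rx\|$. Finally, $d(x)\le\|Rx\|+d(p)$. ∎

### 3.2 The nominal system and the rescaled system

Let $\Psi_s$ be the flow of the nominal system $y'=-Ry$. It is globally defined because $R$ is Lipschitz. With the notation $[x,x']=\langle x-x',Rx-Rx'\rangle\ge0$, we have
$$\frac{d}{ds}\,\frac12\|\Psi_sx-\Psi_sx'\|^2=-[\Psi_sx,\Psi_sx']. \tag{5}$$
In particular, $\Psi_s$ is nonexpansive. As in [13], we view (2) as a reparametrization of this flow.

**Lemma 3.3.** *Assume (C). Let $x\notin S$ and $f(s)=\|R\Psi_sx\|$.*

*(a) The function $f$ is positive, nonincreasing and tends to $0$. If $R$ is $m$-monotone, then $e^{ms}f(s)$ is nonincreasing.*

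*(b) System (2) has a unique solution on $[0,\infty)$ from every initial point, and its distance to each point of $S$ is nonincreasing. Moreover,*
$$T(x)=\int_0^\infty\frac{f(s)}{\phi(f(s))}\,ds. \tag{6}$$

*(c) We have $d(x)\le T(x)\,\phi(\|Rx\|)$. Hence fixed-time stability implies (E) with $(\theta_1,\theta_2)=(\kappa_1,\kappa_2)$.*

*Proof.* (a) Positivity follows from uniqueness for Lipschitz equations. For the two monotonicity statements, use (5) with $x'=\Psi_hx$, divide the distance by $h$, and let $h\downarrow0$. With $x'\in S$, (5) and cocoercivity give $\int_0^\infty f^2<\infty$, so $f\to0$.

(b) Put $t(s)=\int_0^sf/\phi(f)$. The curve $t(s)\mapsto\Psi_sx$ solves (2) on $[0,t(\infty))$, avoids $S$, and has speed at most $\phi(f(0))$. If $t(\infty)<\infty$, the curve therefore has a limit, which lies in $S$ because $f\to0$. We continue it as a constant. The result is $C^1$ since the vector field is continuous.

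By monotonicity of $R$, the distance to each point of $S$ is nonincreasing along any solution. So a solution that meets $S$ stays at the point where it does so. Off $S$ the field is locally Lipschitz. This proves uniqueness.

(c) This follows from the bound on the speed and Lemma 3.2. ∎

### 3.3 Fixed-time stability analysis

The next lemma limits how close $Rx$ can be to orthogonal to $x-P_Sx$. Its proof combines the ideas behind the transportation formula and the Brøndsted–Rockafellar property for enlargements of monotone operators [8].

**Lemma 3.4.** *Assume (C). For $x\notin S$ put $\rho=d(x)$, $f=\|Rx\|$ and $q=\langle x-P_Sx,Rx\rangle/f$. Then*
$$\beta f\le q\le\rho\qquad\text{and}\qquad q\le\omega_R(6qf/\rho).$$

*Proof.* The first two inequalities are cocoercivity and Cauchy–Schwarz. If $q\ge\rho/4$, then $q\le\rho\le\omega_R(f)\le\omega_R(6qf/\rho)$.

Otherwise, translate so that $P_Sx=0$, and put $t=4q/\rho<1$ and $h=\rho/f$. Let $p=J_{hR}(tx+thRx)$ and $\xi=p-tx$, so that $Rp=tRx-\xi/h$. Expanding the brackets gives
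$$0\le t[p,x]+(1-t)[p,0]=-\|\xi\|^2/h+t(1-t)qf.$$
Thus $\|\xi\|\le2q$. Since $d(tx)=t\rho=4q$, we obtain $d(p)\ge2q$. Also $\|Rp\|\le tf+2q/h=6qf/\rho$. ∎

We can now state the first main result.

**Theorem 3.5.** *Let $0<\theta_1\le1\le\theta_2$, and put*
$$\sigma_1=2\theta_1-1,\qquad\sigma_2=\max\{\theta_2,\ 3-2/\theta_2\}.$$

*(a) Assume (C) and (E). If $\kappa_1<\sigma_1$ and $\kappa_2>\sigma_2$, then $S$ is fixed-time stable for (2), and*
$$\sup_HT\le C\sum_{i=1}^2\frac1{c_i}\Big(1+\frac1{|\kappa_i-\sigma_i|}\Big),$$
*where $C$ does not depend on $c_1,c_2,\kappa_1,\kappa_2$.*

*(b) Suppose that $\kappa_1\ge\sigma_1$ or $\kappa_2\le\sigma_2$. Then there is a monotone Lipschitz map $A$ on $\mathbb R^2$ such that, with $B=0$ and $\lambda=1$, conditions (C) and (E) hold, $S=\{0\}$, and $\sup T=\infty$.*

*Proof of (a).* By Lemma 3.2, $\omega_R(r)\le C(r^{\theta_1}+r^{\theta_2})$. In the notation of Lemma 3.4, a solution of (2) satisfies $\dot\rho=-\phi(f)q/\rho$ until it reaches $S$. Hence
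$$dt=\frac{\rho^2}{q\,\phi(f)}\,\frac{|d\rho|}{\rho}. \tag{7}$$

Suppose first that $f\le1$. Then $\rho\le Cf^{\theta_1}$ and $q\ge\beta f$, so $\rho^2/q\le Cf^{\sigma_1}$. This step is essentially the argument of [9]. Since $\rho\le C$ and $f\le\min\{1,\rho/\beta\}$, the time spent in this region is at most
$$\frac C{c_1}\int_0^C\min\{1,\rho/\beta\}^{\sigma_1-\kappa_1}\frac{d\rho}\rho\le\frac C{c_1}\Big(1+\frac1{\sigma_1-\kappa_1}\Big).$$

Now suppose that $f\ge1$. Then $\beta\le q\le\omega_R(6qf/\rho)$, so $qf/\rho$ is bounded below by a positive constant. Therefore $q\le C(qf/\rho)^{\theta_2}$, which gives
$$\rho^2/q\le Cf^2q^{1-2/\theta_2}.$$
If $\theta_2\le2$, insert $q\ge\beta f$. If $\theta_2\ge2$, insert $q\le\rho\le Cf^{\theta_2}$. In both cases $\rho^2/q\le Cf^{\sigma_2}$. Since $\rho\ge\beta$ and $f\ge\max\{1,\rho/C\}^{1/\theta_2}$, the time spent in this region is at most
$$\frac C{c_2}\int_\beta^\infty\min\{1,C/\rho\}^{(\kappa_2-\sigma_2)/\theta_2}\frac{d\rho}\rho\le\frac C{c_2}\Big(1+\frac1{\kappa_2-\sigma_2}\Big).$$

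*Proof of (b).* Identify $\mathbb R^2$ with $\mathbb C$. Let $A$ be monotone and Lipschitz with $0$ as its only zero. Then $R=\mathrm{Id}-J_A$ is $1$-cocoercive, so (C) holds. For $p=J_Ax$ we have
$$Rx=Ap,\qquad c|x|\le|p|\le|x|,\qquad\langle x,Rx\rangle=\langle p,Ap\rangle+|Ap|^2.$$
Suppose that a pair of positive numbers $(\rho,r)$ satisfies
$$|Ap|\asymp r\quad\text{and}\quad\langle p,Ap\rangle\le Cr^2\qquad\text{for }c\rho/2\le|p|\le\rho. \tag{8}$$
On the annulus $\rho/2\le|x|\le\rho$ we then have $f\asymp r$ and $q\le Cr$. By (7), crossing this annulus takes time at least
$$c\rho^2/(r\phi(r)). \tag{9}$$

We build $A$ from two maps. Let $g(\rho)=3\min\{(\rho-1)_+,2\}$ and $\chi(\rho)=\min\{(\rho-2)_+,1\}$, and set
$$W(x)=g(|x|)\frac x{|x|}+i\chi(|x|)\,x,\qquad V(x)=g(|x|)\frac x{|x|}+i\big(1-\chi(|x|)\big)x,$$
with $W(0)=V(0)=0$. Both maps are Lipschitz. In the polar frame, the symmetric parts of their Jacobians are
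$$\begin{pmatrix}g'&\pm\rho\chi'/2\\ \pm\rho\chi'/2&g/\rho\end{pmatrix}.$$
The off-diagonal entries vanish unless $2<\rho<3$. There $g'=3$, $g/\rho\ge3/2$ and $\rho\chi'/2\le3/2$. So these matrices are positive semidefinite, and $W$ and $V$ are monotone.

The quotients $W(x)/x$ and $V(x)/x$ lie in the closed first quadrant. Hence the modulus of each sum below is at least the modulus of any of its terms. Note also that $|V(x)|\ge1$ for $|x|\ge1$.

*Case 1: $\kappa_1\ge\sigma_1$.* Then $\theta_1<1$. Put $\rho_0=1/2$, $\rho_{k+1}=\rho_k^{1/\theta_1}$ and $b_k=\rho_{k+1}/\rho_k$, and let
$$A(x)=\sum_{k\ge0}b_k\rho_{k+1}W(x/\rho_{k+1}).$$
Since $b_{k+1}/b_k\to0$, this map is monotone and Lipschitz. For $|x|\ge3\rho_{k+1}$ we have $|Ax|\ge b_k|x|$. Consequently $|Ax|\ge(|x|/3)^{1/\theta_1}$ when $3\rho_{k+1}\le|x|\le3\rho_k$, and $|Ax|\ge b_0|x|$ when $|x|\ge3\rho_0$. This proves (E).

For $3\rho_{k+1}\le|p|\le\rho_k$,
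$$Ap=6\Big(\sum_{j\ge k}b_j\rho_{j+1}\Big)\frac p{|p|}+i\Big(\sum_{j\ge k}b_j\Big)p.$$
Each sum is comparable to its first term. So for large $k$, (8) holds for $(\rho,r)=(\rho_k,\rho_{k+1})$ with constants independent of $k$. The time (9) is at least $c\rho_{k+1}^{\sigma_1-\kappa_1}\ge c$. Infinitely many disjoint annuli must be crossed, so $T(x)=\infty$ for every $x\ne0$.

*Case 2: $\theta_2<\kappa_2\le3-2/\theta_2$.* Then $\theta_2>1$. Put $r_0=2$ and, for $k\ge1$,
$$r_k=r_{k-1}^{\theta_2},\qquad b_k=r_{k-1}/r_k,\qquad\rho_k=r_k/b_k=r_k^{2-1/\theta_2}.$$
The map $A(x)=\sum_{k\ge1}r_kV(x/\rho_k)$ is again monotone and Lipschitz. We have $|Ax|\ge b_1|x|$ for $|x|\le\rho_1$. For $k\ge2$ and $\rho_{k-1}\le|x|\le\rho_k$,
$$|Ax|\ge\max\{r_{k-1},b_k|x|\}\ge r_{k-1}^{1-1/\theta_2}(b_k|x|)^{1/\theta_2}=|x|^{1/\theta_2}.$$
This proves (E).

For $3\rho_{k-1}\le|p|\le\rho_k$,
$$Ap=6\Big(\sum_{1\le j<k}r_j\Big)\frac p{|p|}+i\Big(\sum_{j\ge k}b_j\Big)p.$$
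The sums are comparable to $r_{k-1}$ and $b_k$, and $r_{k-1}\rho_k=r_k^2$. So for large $k$, (8) holds uniformly for $(\rho_k,r_k)$. The time (9) is at least $cr_k^{3-2/\theta_2-\kappa_2}\ge c$. Hence $T(x)\to\infty$ as $|x|\to\infty$.

*Case 3: $\kappa_2\le\theta_2$.* Take $Ax=\min\{|x|,|x|^{1/\theta_2}\}\,x/|x|$. This is the gradient of a convex function, and it satisfies (E). Since $|Rx|\le|Ax|$, the speed in (2) is at most $(c_1+c_2)|x|$ for $|x|\ge1$. Thus $T(x)\ge(\log|x|)/(c_1+c_2)$. ∎

### 3.4 The strongly monotone case

For $\theta_1=\theta_2=1$, Theorem 3.5 allows all exponents. In the setting of [1], the parameter range and the settling time can also be found exactly.

**Theorem 3.6.** *Fix $\mu_A,\mu_B,L,\lambda$ with $|\mu_B|\le L$ and $1+\lambda\mu_A>0$. Consider all pairs in which $A$ is maximal $\mu_A$-monotone and $B$ is $\mu_B$-monotone and $L$-Lipschitz. Put $\nu=(1-\kappa_1)/(\kappa_2-\kappa_1)$.*

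*(a) If (3) holds, then for every such pair (1) has a unique solution, and*
$$T(x)\le\frac1m\int_0^{\|Rx\|}\frac{dr}{\phi(r)}<T_{\max}:=\frac{\pi}{m(\kappa_2-\kappa_1)\,c_1^{1-\nu}c_2^{\nu}\,\sin\pi\nu}.$$
*For some pair on $\mathbb R^2$, $\sup T=T_{\max}$.*

*(b) If (3) fails, then for some pair on $\mathbb R^2$ the origin solves (1) but attracts no other trajectory.*

*Proof.* Under (3), Proposition 3.1(a) and Lemma 3.3(a) give $f'\le-mf$ almost everywhere. Inserting this in (6) gives the first inequality. The substitution $u=(c_2/c_1)r^{\kappa_2-\kappa_1}$ turns $\int_0^\infty dr/\phi(r)$ into a beta integral equal to $mT_{\max}$, as in [2].

For the remaining claims we use multiplication by complex numbers, in the spirit of [19]. Let $Bx=(1-w)x/\lambda$. Put $j=(1+\bar w/|w|)/(2\alpha)$, or $j=0$ if $w=0$. If $j\ne0$, then $\operatorname{Re}(1/j)=\alpha$, and we take $Ax=(1/j-1)x/\lambda$. If $j=0$, we take for $A$ the normal cone operator of $\{0\}$.

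These operators have the required constants, and $J_{\lambda A}x=jx$. Hence $Rx=(1-jw)x$, with $\operatorname{Re}(1-jw)=m$. If $m>0$, then $f'=-mf$, so the first inequality in (a) is an equality. If $m\le0$, then $|x(t)|$ is nondecreasing along (2). ∎

For $\mu_A=0<\mu_B<L$, the range $\lambda<2\mu_B/L^2$ of [1, 20] becomes $\lambda<4\mu_B/(L^2-\mu_B^2)$.

## 4 A necessary and sufficient condition for definable operators

The operators in Cases 1 and 2 above change their rate of rotation infinitely often. We now show that definable operators admit a larger range of exponents, and we determine this range for each problem.

In this section $H=\mathbb R^n$, (C) holds, and the graphs of $A$ and $B$ are definable. Then $R$ is definable. We assume $S=\{x^*\}$, which is necessary for a point to be globally finite-time stable, and we translate so that $x^*=0$.

### 4.1 An estimate for the nominal system

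We need an analogue of Brezis's estimate for subdifferential flows [7], with one constant for all initial points. As in Kurdyka's proof of the gradient inequality [15], we differentiate along definable families of bad points. There is no potential here, so we use triples of points.

A *configuration* consists of numbers $r,\rho,h>0$ and points $x_0,x_1,x_2$ such that, with $z=rh$ and $u_i=Rx_i$,
$$z\le\rho,\qquad\|x_i\|\le\rho,\qquad\|u_i\|\le r,\qquad\|x_i-x_0\|\le z\qquad(i=0,1,2).$$
Put $X_i=(x_i-x_0)/z$ and $U_i=(u_i-u_0)/r$, so that $\|X_i\|\le1$ and $\|U_i\|\le2$. Define
$$G=\sum_{i<j}[x_i,x_j],\qquad\delta=\frac{G\rho}{rz^2},\qquad\gamma=|\langle X_1,U_2\rangle|\le2.$$
The number $\delta$ measures dissipation. When it is small, $\gamma$ measures rotation.

**Lemma 4.1.** *Consider configurations depending on $t\in[-1,1]$, with $r,h,x_i,u_i$ of class $C^2$. Suppose that the functions $F_{ij}(t)=[x_i(t),x_j(0)]$ satisfy $|\ddot F_{ij}|\le Mr(0)\rho(0)$ on $[-1,1]$. Then, at $t=0$,*
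$$\Big|\frac{\dot h}h\Big|\,\gamma\le2\|\dot X_1\|+\|\dot U_1\|+\Big(5+\Big|\frac{\dot r}r\Big|\Big)\frac{\delta z}\rho+5\sqrt{\delta M}.$$

*Proof.* We have $F_{ij}\ge0$ and $F_{ij}(0)\le G$. Taylor's formula gives $|\dot F_{ij}(0)|\le G/t+Mr\rho t/2$ for $0<t\le1$. Optimizing in $t$ gives $|\dot F_{ij}(0)|\le\frac32(G+\sqrt{GMr\rho})$. At $t=0$,
$$\dot F_{10}-\dot F_{12}+\dot F_{02}=\langle\dot x_1-\dot x_0,u_2-u_0\rangle+\langle x_2-x_0,\dot u_1-\dot u_0\rangle.$$
Divide by $zr$, and use $G/(zr)=\delta z/\rho$ and $\dot z/z=\dot r/r+\dot h/h$. It follows that
$$\frac{\dot h}h\langle X_1,U_2\rangle+\frac{\dot r}r\big(\langle X_1,U_2\rangle+\langle X_2,U_1\rangle\big)+\langle\dot X_1,U_2\rangle+\langle X_2,\dot U_1\rangle$$
has absolute value at most $5(\delta z/\rho+\sqrt{\delta M})$. Finally,
$$zr\big(\langle X_1,U_2\rangle+\langle X_2,U_1\rangle\big)=[x_0,x_1]+[x_0,x_2]-[x_1,x_2],$$
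which has absolute value at most $G$. ∎

To estimate $M$ we use
$$\ddot F_{ij}=\langle\ddot x_i,u_i-u_j(0)\rangle+2\langle\dot x_i,\dot u_i\rangle+\langle x_i-x_j(0),\ddot u_i\rangle. \tag{10}$$
For real $N\ge1$ and $0<h\le\rho/r$, let $\Theta_N(r,\rho,h)$ be the supremum of $\gamma/(1+N\delta)$ over all configurations with the given $r,\rho,h$. Such configurations exist, since we may take $x_i=0$. The supremum is a definable function of $(N,r,\rho,h)$.

**Lemma 4.2.** *As $N\to\infty$,*
$$I_N:=\sup_{r,\rho>0}\int_0^{\rho/r}\Theta_N(r,\rho,h)\,\frac{dh}h\longrightarrow0.$$

*Proof.* If $\Theta_N(r,\rho,h)>a>0$, then some configuration with these parameters has $\gamma>a$ and $\delta<2/(Na)$.

*Step 1: $\eta_N:=\sup\Theta_N$ tends to $0$.* The numbers $\eta_N$ are nonincreasing. If their limit is positive, (D1) gives $a>0$ and a definable family of configurations, indexed by $\tau\ge1$, with $\gamma\ge a$ and $\delta\le1/\tau$.

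Let dots denote derivatives in $t=\log\tau$. By (D2) and (D3), every definable function $g$ of $\tau$ is eventually $C^2$ and satisfies $\dot g,\ddot g=O(|g|)$. If $g$ is bounded, then $\dot g\to0$.

It follows that $\dot X_1,\dot U_1\to0$ and that $\dot r/r$ and $\dot\rho/\rho$ are bounded. Also $\dot x_i,\ddot x_i=O(\rho)$ and $\dot u_i,\ddot u_i=O(r)$. By (10), Lemma 4.1 applies on $[t-1,t+1]$ with one value of $M$ for all large $t$. It gives $\dot h/h\to0$, so $h$ is eventually bounded by (D3).

On the other hand, cocoercivity and $z\le\rho$ give $\beta r^2\|U_2\|^2\le G\le\delta r^2h$. Thus $\gamma^2\le\delta h/\beta\to0$, a contradiction.

*Step 2: a bound on ranges of $h$.* For $0<a\le2$, call $(r,\rho,h)$ *$a$-bad* if some configuration with these parameters has $\gamma\ge a$ and $\delta\le2/a$. Let $\Lambda(a)$ be the supremum of $h_1/h_0$ over all $r,\rho$ and $0<h_0\le h_1$ such that $(r,\rho,h)$ is $a$-bad for every $h\in[h_0,h_1]$. Put $\Lambda(a)=1$ if there are none. We claim that $\Lambda(a)<\infty$.

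Suppose not. Choose a configuration as above definably for each $a$-bad triple. The coordinates of $x_i/\rho$, $u_i/r$, $X_1$ and $U_1$ are then definable functions of $(r,\rho,h)$, bounded by $2$. Regard them as functions of $t=\log h$, with $r$ and $\rho$ fixed. Their $t$-derivatives are definable in $(r,\rho,h)$.

By (D2), for arbitrarily large $\ell$ there are $r,\rho$ and a $t$-interval of length $3\ell$ on which each of these functions $g$ is $C^2$, with $\dot g$ and $\ddot g$ monotone and of constant sign. Then $|\dot g|\le8/\ell$ at distance at least $\ell/2$ from the endpoints. Repeating the argument for $\dot g$ gives $|\ddot g|\le32/\ell^2$ on the middle third.

Apply Lemma 4.1 at the midpoint. There $\dot h/h=1$, $\dot r=0$ and $\delta\le2/a$. Moreover $z/\rho\le e^{-\ell}$, because $z\le\rho$ on the whole interval, and (10) allows $M=O(\ell^{-2})$. We obtain $a\le O(1/\ell)$, which is false for large $\ell$. This proves the claim.

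The function $\Lambda$ is finite, definable and nonincreasing. By (D3), $\Lambda(a)\le Ca^{-k}$ on $(0,2]$ for some $k$.

*Step 3: integration.* By (D2), the set $\{h:\Theta_N(r,\rho,h)>a\}$ has at most $N_0$ components, where $N_0$ is independent of $N,r,\rho,a$. By Step 2, each component has $dh/h$-measure at most $\log\Lambda(a)$. Hence
$$I_N\le N_0\int_0^{\eta_N}\log\Lambda(a)\,da,$$
and the right-hand side tends to $0$ by Step 1. ∎

**Proposition 4.3.** *There is $C_*>0$ such that $s\,\|R\Psi_sx\|\le C_*\|x\|$ for all $x\in\mathbb R^n$ and $s>0$.*

*Proof.* Fix $N\ge1$ with $2I_N+1/N\le(\log2)/8$. Let $x\ne0$, and put
$$y(s)=\Psi_sx,\qquad f(s)=\|y'(s)\|,\qquad r=f(0),\qquad\rho=16\|x\|,\qquad\tau=N\rho/r.$$
We first show that $f(\tau)\le r/2$. A bar denotes the mean over $s\in[0,\tau]$.

For $0<h\le\rho/r$, the points $(x_0,x_1,x_2)=(y(s+h),y(s+2h),y(s))$ form a configuration. By (5),
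$$\int_0^\infty[y(s+h),y(s)]\,ds\le r^2h^2/2\qquad\text{for every }h>0.$$
So $\overline G\le3z^2/\tau$ and $\overline\delta\le3/N$. Since $\gamma\le(1+N\delta)\Theta_N$, we get $\overline\gamma\le4\Theta_N(r,\rho,h)$.

Let $w_h(s)=\langle y(s+h)-y(s),y'(s)\rangle/(r^2h)$ and $\Phi(h)=\overline{w_h}$. Then $|w_h|\le1$, and
$$\langle X_1,U_2\rangle=w_h(s+h)+w_h(s)-2w_{2h}(s).$$
The mean of $w_h(\cdot+h)$ differs from $\Phi(h)$ by at most $2h/\tau$. Therefore
$$|\Phi(h)-\Phi(2h)|\le2\Theta_N(r,\rho,h)+h/\tau.$$
Integrating against $dh/h$ over $[\varepsilon,\rho/r]$ gives
$$\int_\varepsilon^{2\varepsilon}\Phi\,\frac{dh}h-\int_{\rho/r}^{2\rho/r}\Phi\,\frac{dh}h\le2I_N+\frac1N\le\frac{\log2}8.$$
As $h\downarrow0$, $\Phi(h)\to\overline{f^2}/r^2\ge f(\tau)^2/r^2$. For $h\ge\rho/r$ we have $|\Phi(h)|\le2\|x\|/(rh)\le1/8$. Letting $\varepsilon\downarrow0$ gives $f(\tau)^2/r^2\le1/4$, as claimed.

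Now restart the trajectory when it first enters a region $\{a/2<f\le a\}$. Its norm is still at most $\|x\|$, so it spends time at most $32N\|x\|/a$ in that region. Summing over $a=2^jf(s)$, $j\ge0$, gives $s\le64N\|x\|/f(s)$. ∎

### 4.2 The criterion

The second main result is the following.

**Theorem 4.4.** *Let $H=\mathbb R^n$. Assume that (C) holds, that $A$ and $B$ are definable, and that $S=\{x^*\}$.*

*(a) The point $x^*$ is globally finite-time stable for (2) if and only if $\omega(r)=o(r^{\kappa_1})$ as $r\downarrow0$.*

*(b) The point $x^*$ is fixed-time stable for (2) if and only if*
$$\omega(r)=o(r^{\kappa_1})\ \text{ as }r\downarrow0\qquad\text{and}\qquad\omega(r)=o(r^{\kappa_2})\ \text{ as }r\to\infty.$$

*Proof.* The function $\psi(\rho)=\min_{\|x\|=\rho}\|Rx\|$ is continuous, positive and definable on $(0,\infty)$, and $\psi(\rho)\le\rho/\beta$. For $\|\xi\|=1$ and $\rho\ge1$, monotonicity gives $\|R(\rho\xi)\|\ge\langle R\xi,\xi\rangle\ge\beta\psi(1)^2$. By (D3) there are exponents $p_1\ge1\ge p_2\ge0$ with
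$$\psi(\rho)\asymp\rho^{p_1}\ \text{ on }(0,1],\qquad\psi(\rho)\asymp\rho^{p_2}\ \text{ on }[1,\infty).$$
Since $\omega_R(r)=\sup\{\rho:\psi(\rho)\le r\}$, we have $\omega_R(r)\asymp r^{1/p_1}$ for small $r$. For large $r$, $\omega_R(r)\asymp r^{1/p_2}$ if $p_2>0$, and $\omega_R(r)=\infty$ if $p_2=0$. By Lemma 3.2 and $\kappa_1<1<\kappa_2$, the two conditions on $\omega$ are equivalent, respectively, to
$$p_1\kappa_1<1\qquad\text{and}\qquad p_2\kappa_2>1. \tag{11}$$

*Sufficiency.* By Proposition 4.3, a nominal trajectory spends time at most $C_*\omega_R(2^j)/2^{j-1}$ in the region $\{2^{j-1}<f\le2^j\}$. So (6) gives
$$T(x)\le2C_*\sum_{j\in\mathbb Z:\ 2^{j-1}<\|Rx\|}\frac{\omega_R(2^j)}{\phi(2^{j-1})}.$$
If $p_1\kappa_1<1$, this is finite whenever $\|Rx\|$ is small. Every nominal trajectory reaches such a point at a finite $s$, so $T$ is finite everywhere. If also $p_2\kappa_2>1$, the series over all $j\in\mathbb Z$ converges, and $T$ is bounded.

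*Necessity.* If the first inequality in (11) fails, put $E=0$ and $p=p_1$. If the second fails, put $E=\infty$ and $p=p_2$. In either case
$$\phi(\rho^p)\le C\rho\qquad\text{for }\rho\text{ near }E. \tag{12}$$
We construct trajectories that remain slow over many scales.

For large $D$ and for $\rho$ near $E$, the set
$$Z_D(\rho)=\{\xi:\ \|\xi\|=1,\ \|R(\rho\xi)\|\le D\rho^p\}$$
is nonempty and compact. For each unit vector $\xi$, the bounded definable function $\rho\mapsto\operatorname{dist}(\xi,Z_D(\rho))$ has a limit $F_D(\xi)$ as $\rho\to E$. These functions are $1$-Lipschitz in $\xi$, so the convergence is uniform on the sphere.

The functions $F_D$ are $1$-Lipschitz, nonnegative and nonincreasing in $D$, so they converge uniformly as $D\to\infty$. Choose $D_0$ such that $F_{D_0}\le F_D+1/8$ for all $D\ge D_0$. Put $D_1=D_0\max\{1,2^{p+2}C_*\}$. For $\rho$ near $E$, every point of $Z_{D_1}(\rho)$ then lies within $1/4$ of $Z_{D_0}(\rho)$.

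Call $x\ne0$ *slow* if $\|Rx\|\le D_1\|x\|^p$. Let $x$ be slow, with $\rho=\|x\|$ near $E$. There is $x'$ with
$$\|x'\|=\rho,\qquad\|x-x'\|\le\rho/4,\qquad\|Rx'\|\le D_0\rho^p.$$
Put $s_0=\rho^{1-p}/(4D_0)$. For $0\le s\le s_0$ we have $\|\Psi_sx'-x'\|\le\rho/4$. Since $\Psi_s$ is nonexpansive,
$$\rho/2\le\|\Psi_sx\|\le\rho\qquad(0\le s\le s_0).$$
Proposition 4.3 gives
$$\|R\Psi_{s_0}x\|\le4C_*D_0\rho^p\le D_1\|\Psi_{s_0}x\|^p,$$
so $\Psi_{s_0}x$ is slow again. On $[0,s_0]$ we have $c\rho^p\le f\le D_1\rho^p$. By (12), this part of the trajectory contributes to (6) at least
$$\frac{c\,s_0\,\rho^p}{\phi(D_1\rho^p)}\ge c_0>0,$$
where $c_0$ does not depend on $x$.

If $E=0$, the step can be repeated indefinitely, so $T(x)=\infty$. If $E=\infty$, each step at most halves the norm. It can therefore be repeated any prescribed number of times from a sufficiently distant slow point, and $\sup T=\infty$. ∎

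The criterion depends only on $A+B$ and the exponents. As long as (C) holds, it is unaffected by $\lambda$, by $c_1$ and $c_2$, and by the choice of a definable splitting.

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, the following hold.*

*(a) If (E) holds, then $x^*$ is fixed-time stable whenever $\kappa_1<\theta_1$ and $\kappa_2>\theta_2$.*

*(b) The point $x^*$ is globally finite-time stable for all sufficiently small $\kappa_1$.*

*(c) Some pair $(\kappa_1,\kappa_2)$ gives fixed-time stability if and only if $(A+B)^{-1}$ maps bounded sets to bounded sets.*

*Proof.* Part (a) is immediate, and (b) follows from (11). The condition in (c) says that $\omega$ is finite everywhere. By Lemma 3.2 this is equivalent to $p_2>0$, so (11) applies again. ∎

## 5 Applications and examples

### 5.1 Application to COPs, MVIs and VIs

Let $g$ be proper, convex and lower semicontinuous, and let $F$ be $b$-cocoercive. The associated MVI is (1) with $A=\partial g$ and $B=F$, and its residual is
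$$Rx=x-\operatorname{prox}_{\lambda g}(x-\lambda Fx).$$
This includes the COP $\min(g_0+g)$ with $g_0$ convex and $\nabla g_0$ $L$-Lipschitz, for which $F=\nabla g_0$ and $b=1/L$ [5]. It also includes VIs, where $g$ is an indicator function.

**Proposition 5.1.** *Suppose that the MVI has a solution and that $0<\lambda<4b$.*

*(a) If (E) holds, then $S$ is fixed-time stable for $\kappa_1<\sigma_1$ and $\kappa_2>\sigma_2$.*

*(b) Let $H=\mathbb R^n$, let $g$ and $F$ be semialgebraic, let $\operatorname{dom}g$ be bounded, and let the solution be unique. Then there is $\theta\in(0,1]$ such that, for every $\kappa_2>1$, the solution is fixed-time stable exactly when $\kappa_1<\theta$.*

*Proof.* Assumption (C) holds by Proposition 3.1(b) with $\eta=0$. Part (a) is Theorem 3.5(a). In (b), $\partial g$ is semialgebraic by (D1) and $\omega$ is bounded. Theorem 4.4 gives the claim with $\theta=1/p_1$. ∎

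### 5.2 Examples

**Example 1.** Let $H=\mathbb R$, $Ax=x^3$ and $B=0$. Then $\omega(r)=r^{1/3}$, and the origin is fixed-time stable exactly when $\kappa_1<1/3$. Thus a degenerate problem may need a small $\kappa_1$, whereas [1] takes $\kappa_1$ near $1$.

**Example 2.** Let $H=\mathbb C$, $Ax=x/(i-\frac14)$, $B=0$ and $\lambda=1$. The operator $A+B$ is not monotone. Proposition 3.1(b) applies with $\eta=-1/4$ and $b=1$, and $\omega$ is linear. The origin is fixed-time stable for all $0<\kappa_1<1<\kappa_2$.

**Example 3.** Consider the minimization of $\frac12\|Qx-a\|^2+\mu\|x\|_1$ on $\mathbb R^n$, with $\mu>0$, $\ker Q\ne\{0\}$ and $\lambda\|Q\|^2<4$. Example 2 of [1], in which $Q$ is a $4\times5$ matrix, has this form. The set $S$ is nonempty and bounded. For every $x\in\ker Q$, the set $(A+B)x$ contains a vector of norm at most $\|Q^Ta\|+\mu\sqrt n$. Hence $\omega(r)=\infty$ for large $r$. By Lemma 3.3(c), no choice of gains or exponents makes this system fixed-time stable.

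## 6 Conclusion

When the forward-backward residual is cocoercive, fixed-time stability of (2) is governed by error bounds for $A+B$ near the solution set and at infinity. We found the exact exponents that such bounds guarantee in Hilbert spaces, and a necessary and sufficient condition for each definable problem with a unique solution.

We have not treated Banach spaces or discretizations. We also do not know a problem-by-problem criterion for definable inclusions with more than one solution.
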